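# On Preference-based Linear Contextual Bandits with Knapsacks: Near-Minimax Regret with an Unknown Link and Divisible Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for preference-based linear contextual bandits with knapsacks assume that comparisons follow the Bradley–Terry link. This paper determines the price of not knowing the link. We assume one resource, i.i.d. contexts, a link whose slopes are bounded above and below, and divisible actions: convex combinations of actions, including the null action, can be compared.

Consider links of smoothness $\beta\ge1$ at zero, a budget $B=bT$ with fixed $b\le 1/2$, and dimension $3\le d\le b\sqrt T$. We show that the minimax regret is
$$\tilde\Theta\Big(d\sqrt T+T^{\min\{\frac35,\ \frac{\beta+1}{2\beta+1}\}}\Big).$$
With smaller budgets the second term can reach $T^{2/3}$. It vanishes if the link is known or the budget cannot bind. For unknown analytic links, our algorithm achieves $\tilde O((1+\mathrm{OPT}/B)\,d\sqrt T)$ at every budget. The algorithm shortens each duel until its predicted winning probability lies on a fixed grid, and a virtual queue absorbs the unidentified scale of the rewards.

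## 1 Introduction

Recommendation, content moderation and language-model services learn from pairwise comparisons while spending limited resources. Liu (2025) formalized this as the preference-based stochastic linear contextual bandit with knapsacks (PbLinCBwK). That paper gives regret $\tilde O((\kappa+\mathrm{OPT}/B)\sqrt T)$, where $\kappa$ bounds the inverse slope of the Bradley–Terry link. It attributes the improvement over the $T^{2/3}$ rate of Deb et al. (2024) to this parametric preference model.

The link, which turns a reward difference into a winning probability, is rarely known. Even if each annotator follows the Bradley–Terry model, a pool of annotators with different noise levels generally does not. Without a budget this matters little, since the best action depends only on the order of the rewards. With a budget, the learner must weigh a large gain in one context against many small gains in others, and that comparison passes through the link. We ask how much regret it costs to allocate a budget without knowing it.

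### Main Contributions

Our results assume divisible actions, such as shares of a workload or lotteries judged by expected reward. Without divisibility, an unknown link can force linear regret (Section 4.3).

- **Upper bound (Theorem 1).** Our algorithm has regret $\tilde O((1+\mathrm{OPT}/B)d\sqrt T)$ plus a *link term*. For links of smoothness $\beta$, the link term is $\tilde O(T^{(\beta+1)/(2\beta+1)})$, with no polynomial dependence on $d$ and no knowledge of $\beta$. For analytic links it is absorbed by the first term. A second tuning bounds it by $\tilde O(dT/\sqrt B+T^{3/5})$ using only the slope bounds.
- **Lower bounds (Theorem 2).** These rates are optimal up to logarithms in the range of Corollary 1, apart from a factor $d$ in the term $T/\sqrt B$.
- **Adaptation (Theorem 3).** The second tuning is necessary. An algorithm with $\tilde O(\sqrt T)$ regret under Bradley–Terry has regret $\tilde\Omega(T^{5/8})$ under some Lipschitz link.

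For fixed $d\ge3$ and instances with $\mathrm{OPT}\le B\le T/2$, the results give the following rates.

| Unknown link | Budget | Minimax regret, up to logarithms |
|---|---|---|
| analytic | $B\ge d\sqrt T$ | $\sqrt T$ |
| smoothness $\beta\ge2$ | $B\ge T^{2\beta/(2\beta+1)}$ | $T^{(\beta+1)/(2\beta+1)}$ |
| Lipschitz | $B\ge T^{4/5}$ | $T^{3/5}$ |
| Lipschitz | $T^{2/3}\le B\le T^{4/5}$ | $T/\sqrt B$ |

### Related Work

Contextual dueling bandits are usually studied with a known link (Saha, 2021; Bengs et al., 2022; Di et al., 2025). Yue and Joachims (2009) and Kumagai (2017) optimize over convex sets from comparisons under general links, but have no budget to divide among contexts. Single-index regression learns a link together with a linear predictor (Kakade et al., 2011). Debreu (1958) showed that choice probabilities on a sufficiently rich domain determine a cardinal utility. Our results can be read as a regret version of that observation.

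Bandits with knapsacks (Badanidiyuru et al., 2018) and their contextual versions (Agrawal and Devanur, 2016; Han et al., 2023; Chzhen et al., 2023; Slivkins et al., 2024) assume numerical rewards. With preferences, Deb et al. (2024) treat context-free Borda and Condorcet scores, and Deb et al. (2026) treat baseline constraints. The closest work is Liu (2025), whose benchmark and budget-scaled virtual queue we adopt. That paper needs a known link but not divisibility, so neither setting contains the other. We know of no earlier regret bound for PbLinCBwK with an unknown link.

We also borrow several techniques:

- adjusting a stimulus to reach a target response probability (Robbins and Monro, 1951);
- online Newton steps and the confidence sets they yield (Hazan et al., 2007; Jun et al., 2017);
- rare model updates (Abbasi-Yadkori et al., 2011);
- playing the most informative plausible duel (Saha, 2021);
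- selecting the smoothest consistent model, in the spirit of Lepski (1991).

The exponent $(\beta+1)/(2\beta+1)$ and obstacles to adaptation are familiar from continuum-armed bandits (Kleinberg, 2004; Wang et al., 2021; Locatelli and Carpentier, 2018). There the unknown function is the objective. Here the objective is linear and the unknown function enters only the feedback.

## 2 PbLinCBwK with an Unknown Link

There is a countable context set, a finite action set $\mathcal A$ containing a null action, and a known feature map $\phi(c,x)\in\mathbb R^d$ that vanishes at the null action. A *blend* is a convex combination of actions. Its feature vector is the same combination of their feature vectors.

In round $t\in[T]$, the learner observes a context $c_t$ and chooses two blends. It then observes which is preferred and a noisy cost for each. The reward $r_t$, mean cost $w_t$ and realized cost $W_t$ of the round are averages over the two blends. (Using sums rescales the problem by two.) Rewards are never observed.

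The budget is $B=bT$ with $b\in(0,1]$ and $T\ge2$. Let $\tau$ be the first round in which the cumulative realized cost exceeds $B$, with $\tau=T+1$ if there is none. Rewards are collected in rounds $t<\tau$.

**Assumption 1.** *Contexts are i.i.d. from an unknown distribution. Rewards and mean costs are*
$$r(c,x)=\langle\theta^*,\phi(c,x)\rangle\in[0,1],\qquad w(c,x)=\langle\omega^*,\phi(c,x)\rangle\in[0,1],$$
*where $\|\phi\|\le1$ and the unknown parameters satisfy $\|\theta^*\|,\|\omega^*\|\le d$. Given the past, the context and the blends, the two cost noises are independent, centered and 1-subGaussian.*

**Assumption 2.** *Blend $a$ beats blend $a'$ with probability $\sigma(r(c,a)-r(c,a'))$. The link $\sigma$ is unknown, is the same in all contexts, and satisfies $\sigma(-z)=1-\sigma(z)$. For a known $\kappa\ge2$,*
$$\kappa^{-1}\le\frac{\sigma(z)-\sigma(z')}{z-z'}\le\kappa\qquad\text{for all distinct }z,z'\in[-1,1].$$

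**Link classes:** For $\beta\ge1$, let $\mathcal L_\beta$ contain the links of Assumption 2 for which some polynomial $\bar\sigma$ of degree less than $\beta$ satisfies $|\sigma(z)-\bar\sigma(z)|\le\kappa|z|^\beta$ on $[-1,1]$. This requires smoothness only at zero. The class $\mathcal L_1$ contains every link of Assumption 2.

Let $\mathcal L_{\rm an}$ contain the links of Assumption 2 that extend holomorphically to the disc $|z|\le1/\kappa$, with $|\sigma-\frac12|\le\kappa$ there. For suitable $\kappa$, it includes the Bradley–Terry link, the Thurstone link, and their mixtures over noise levels in a fixed compact subset of $(0,\infty)$.

## 3 Algorithm Design

The offline problem, over randomized policies $\pi$ from contexts to $\mathcal A$, is
$$\nu^*=\max_\pi\ \mathbb E\,r(c,\pi(c))\quad\text{s.t.}\quad\mathbb E\,w(c,\pi(c))\le b.\tag{1}$$
An optimal policy maximizes $r-\lambda^*w$ for some price $\lambda^*$. Multiplying all rewards by one factor only rescales this price. What hurts is to misjudge small and large reward differences by *different* factors.

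Let $g(q)=\sigma^{-1}(\frac12+q)$ be the reward difference that wins with advantage $q$. A duel with feature difference $v$ has advantage $q$ exactly when $\langle\theta^*,v\rangle-g(q)=0$. This equation is linear in $(\theta^*,g)$. By blending, we can aim every duel at a point of a small grid, so that only a few values of $g$ ever matter.

**Constants and Grid:** Put $\ell=\kappa\log_2(dT)$, $R=\ell^{C_1}$ and $A=\ell^{C_2}$, where $C_1$ and then $C_2$ are sufficiently large absolute constants. Let $k=\lceil\log_2T\rceil$. Define levels $0=q_0<q_1<\dots<q_J=1/\kappa$ by
$$q_{j-1}=\Big(1-\frac1{4k^2}\Big)q_j\qquad(j\ge2),$$
with $J$ minimal such that $q_1\le1/T$. Thus $J=O(\log^3T)$.

Let $\mathcal K\subset\mathbb R^{d+J}$ be the convex set of vectors $\Theta=(\theta,g_1,\dots,g_J)$ such that:

- $\|\theta\|\le d$, and $\langle\theta,\phi(c,x)\rangle\in[0,1]$ for all $c,x$;
- $g_1\le\dots\le g_J$, and $q_j/\kappa\le g_j\le\kappa q_j$ for all $j$.

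It contains $\Theta^*=(\theta^*,g^*)$, where $g_j^*=g(q_j)$. We always set $g_0=0$.

**Parameter Estimation:** A *Newton step* on a pair $(\vartheta,M)$ with data $(z,\xi)$ first sets $M\leftarrow M+zz^\top$. It then replaces $\vartheta$ by the $M$-norm projection of $\vartheta+4\kappa^2\xi M^{-1}z$ onto the domain of $\vartheta$. We maintain three kinds of estimates.

- A running estimate $\hat\Theta=(\hat\theta,\hat g)\in\mathcal K$, whose matrix $\Sigma$ starts at $\mathbf I/(d^2+J)$.
- For $1\le i<j\le J$, an estimate $\alpha_{ij}\in[0,\min\{1,\kappa^2q_i/q_j\}]$ of $g_i^*/g_j^*$. Its scalar matrix and its counter $n_{ij}$ both start at 1.
- The ridge estimate $\hat\omega$ from all observed costs, whose design matrix $\Psi$ starts at $\mathbf I/d^2$.

Let $\underline w_t(x)$ be $\langle\hat\omega,\phi(c_t,x)\rangle-R\sqrt d\,\|\phi(c_t,x)\|_{\Psi^{-1}}$, clipped to $[0,1]$.

**Frozen Model:** Time is divided into epochs. A new epoch starts when $\det\Sigma$ or some $n_{ij}$ exceeds twice its value at the start of the current epoch. Define
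$$\mathcal C_t=\Big\{\Theta\in\mathcal K:\ \|\Theta\|_\Sigma\le R\sqrt d,\quad\sum_{\alpha}(\alpha g_j-g_i)^2\le R^2\ \text{ for all }1\le i<j\Big\},$$
where $\alpha$ ranges over the values of $\alpha_{ij}$ used in past ratio experiments, defined below.

At the start of an epoch, find the largest level $h$ for which some $\Theta\in\mathcal C_t$ and some polynomial $P$ of degree at most $k$ satisfy
$$|g_i-P(q_i)|\le q_i/\sqrt{Th^3}\qquad\text{for all }q_i\le h,\text{ including }q_0.\tag{2}$$
Use this point as the model $\tilde\Theta=(\tilde\theta,\tilde g)$ throughout the epoch. For each $h$ this is a convex feasibility problem, and $h=q_1$ is feasible whenever $\mathcal C_t\neq\emptyset$. If $\mathcal C_t$ is empty, use any point of $\mathcal K$.

**Duel Actions:** Given the price $\lambda_t$, the *incumbent* $x_t$ maximizes $\langle\tilde\theta,\phi(c_t,x)\rangle-\lambda_t\underline w_t(x)$ over $\mathcal A$. Let $G(y)\ge0$ be the amount by which action $y$ falls short of this maximum.

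Write $v(y)=\phi(c_t,y)-\phi(c_t,x_t)$ and $\hat u(y)=\langle\hat\theta,v(y)\rangle$. The level, size and fraction of $y$ are
$$j(y)=\max\{j\ge0:\hat g_j\le|\hat u(y)|\},\qquad q(y)=q_{j(y)},\qquad s(y)=\hat g_{j(y)}/|\hat u(y)|,$$
except that $s(y)=1$ if $j(y)=0$. The bounds defining $\mathcal K$ give $1/(2\kappa^2)\le s(y)\le1$.

Let $\varsigma(y)$ be the sign of $\hat u(y)$, taken as $+1$ at zero. With unit vectors $\mathbf e_j\in\mathbb R^J$ and $\mathbf e_0=0$, define
$$z(y)=\big(\varsigma(y)s(y)v(y),\,-\mathbf e_{j(y)}\big),\qquad\mathrm{wd}(y)=\min\{1,\ R\sqrt d\,\|z(y)\|_{\Sigma^{-1}}\}.$$

There are two kinds of experiment. Each has a score $I$, and its admissibility depends on an exploration allowance $\Gamma$.

- The *direct experiment* on $y$ has fraction $s(y)$ and score $I=\mathrm{wd}(y)^2/d^2$. It is admissible if
$$G(y)\le A\min\{1,\ \mathrm{wd}(y)+\Gamma I\}.$$
- The *ratio experiment* on $(y,i)$, for $1\le i<j=j(y)$, has fraction $\alpha_{ij}s(y)$ and score $I=1/n_{ij}$. With $p=q_i/q_j$, it is admissible if
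$$p\,\mathrm{wd}(y)\le\sqrt I\qquad\text{and}\qquad p\,G(y)\le A\min\{1,\ \sqrt I+\Gamma I\}.$$

The direct experiment on $x_t$ itself is always admissible.

**Algorithm 1: Calibrated Duel Exploration**

*Input:* $T,B,\kappa$ and $\Gamma\in[1,T]$. For $t=1,\dots,T$:

1. If an epoch starts, recompute $\tilde\Theta$ and set $Q_t=0$.
2. Observe $c_t$, set $\lambda_t=Q_t/(b\sqrt T)$, and compute $x_t$.
3. Choose an admissible experiment of largest score. Call its action $y_t$, its fraction $s_t$ and its score $I_t$. Let $j=j(y_t)$.
4. Duel $x_t$ against the blend $(1-s_t)x_t+s_ty_t$. The favored side is the blend if $\varsigma(y_t)=1$, and $x_t$ otherwise. Let $o_t\in\{0,1\}$ indicate that it wins.
5. After a direct experiment, take a Newton step on $(\hat\Theta,\Sigma)$ with data $(z(y_t),\,o_t-\frac12-q_j)$. After a ratio experiment on $(y_t,i)$, take one on $\alpha_{ij}$ with data $(q_j,\,\frac12+q_i-o_t)$, and increase $n_{ij}$ by one.
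6. Update $\hat\omega$ and $\Psi$. Set
$$\tilde w_t=(1-\tfrac{s_t}2)\underline w_t(x_t)+\tfrac{s_t}2\underline w_t(y_t),\qquad Q_{t+1}=\max\{Q_t+\tilde w_t-b,\,0\}.$$

## 4 Main Results

Following Liu (2025), the benchmark is $\mathrm{OPT}=T\nu^*$ and
$$\mathrm{Regret}(T)=T\nu^*-\mathbb E\sum_{t<\tau}r_t.$$
The notation $\tilde O$ hides a fixed power of $\ell=\kappa\log_2(dT)$. In statements about $\mathcal L_\beta$, it also hides a constant depending on $\beta$ and $\kappa$.

Call $h\in(0,1/\kappa]$ a *smooth scale* of the link if some polynomial $P$ of degree at most $k$ satisfies
$$|g(q)-P(q)|\le q/\sqrt{Th^3}\qquad\text{for all }q\in[0,h].$$
Any smaller positive number is then also a smooth scale. The next lemma is proved in Appendix A.

**Lemma 1.** *If $T\ge2^\beta$, every link in $\mathcal L_\beta$ has the smooth scale $c_{\beta,\kappa}T^{-1/(2\beta+1)}$, for some constant $c_{\beta,\kappa}>0$. Every link in $\mathcal L_{\rm an}$ has the smooth scale $1/(32\kappa^5)$.*

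### 4.1 Regret Analysis

**Theorem 1.** *Under Assumptions 1 and 2, for every $b\in(0,1]$, $\Gamma\in[1,T]$ and smooth scale $h$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)=\tilde O\left(\Big(1+\frac{\nu^*}b\Big)d\sqrt T+\Gamma+\min\Big\{\sqrt{\frac Th},\ \ d\sqrt{\frac Tb}+\frac{T^{3/4}}{\Gamma^{1/4}}\Big\}\right).$$

The algorithm is given neither $h$ nor $\nu^*$. With $\Gamma=\sqrt T$, Lemma 1 bounds the last two terms by $\tilde O(T^{(\beta+1)/(2\beta+1)})$ on every $\mathcal L_\beta$ at once, and by $\tilde O(\sqrt T)$ on $\mathcal L_{\rm an}$. With $\Gamma=T^{3/5}$, they are $\tilde O(d\sqrt{T/b}+T^{3/5})$ on $\mathcal L_1$.

### 4.2 Lower Bounds

The lower bounds apply to all algorithms, with arbitrary blends.

**Theorem 2.** *Fix $\beta\ge1$ and $\kappa\ge20$. Let $T$ be sufficiently large in terms of $\beta$, and let $d\ge3$ and $d/\sqrt T\le b\le1/2$. For every algorithm:*

*(i) For each $\nu\in(0,1]$, some instance with the Bradley–Terry link, Gaussian cost noise and $\nu^*=\nu$ has regret $\Omega(\frac\nu b\,d\sqrt T)$.*

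*(ii) Some instance with link in $\mathcal L_\beta$, known deterministic costs and $\nu^*\le\max\{b,T^{-1/(2\beta+1)}\}$ has regret $\Omega(L_\beta)$, where*
$$L_\beta=\min\Big\{T^{\frac{\beta+1}{2\beta+1}},\ \sqrt{T/b}+T^{3/5}\Big\}.$$

**Corollary 1.** *In the range of Theorem 2, let $\max\{b,T^{-1/(2\beta+1)}\}\le\nu\le1$. Suppose that at least one of the following holds: $d$ is fixed, $b$ is fixed, $\beta\ge2$, or $b\le T^{-1/(2\beta+1)}$. Then the minimax regret over instances with link in $\mathcal L_\beta$ and $\nu^*\le\nu$ is*
$$\tilde\Theta\Big(\frac\nu b\,d\sqrt T+L_\beta\Big).$$

To obtain the corollary, take the better of $\Gamma=\sqrt T$ and $\Gamma=T^{3/5}$. The upper bound then differs from Theorem 2 only by the factor $d$ in front of $\sqrt{T/b}$. That factor does not affect the rate in any of the four cases.

**Theorem 3.** *Let $\kappa\ge20$, $d\ge3$, $b\le1/2$ and $\sqrt T\le\Gamma\le T/4$. Suppose an algorithm has regret at most $\Gamma$ on every Bradley–Terry instance. Then on some instance with link in $\mathcal L_1$ its regret is at least $c_0T^{3/4}\Gamma^{-1/4}-\Gamma$, for an absolute constant $c_0>0$.*

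For fixed $d$ and $b$, the trade-off in Theorem 1 over $\Gamma\in[\sqrt T,T^{3/5}]$ is therefore optimal up to logarithms.

### 4.3 Role of the Assumptions

The link term needs both the budget and the unknown link. It can be removed from Theorem 1 if $B=T$, or if the link is known and $\mathcal K$ is restricted to $g=g^*$. Both facts are verified at the end of Appendix D.

Divisibility cannot simply be dropped. Take $b=1/4$ and two equally likely contexts, each with one non-null action, with deterministic costs $0.515$ and $1$. Consider two instances:

- the Bradley–Terry link $\sigma_0$, with rewards $(\frac12,1)$;
- the link $\frac12+\frac z4$, with rewards $(4\sigma_0(\frac12)-2,\ 4\sigma_0(1)-2)\approx(0.490,0.924)$.

All unblended duels have the same law in both instances. The reward per unit cost is about $(0.971,1)$ in the first and $(0.951,0.924)$ in the second. The whole budget should thus go to different contexts, and every algorithm without blends has linear regret on one of the two.

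## 5 Proof of Theorem 1

Write $X\lesssim Y$ if $X\le\ell^{C}Y$ for an absolute constant $C$ that may depend on $C_1$ but not on $C_2$. Finitely many such constants occur, so $C_2$ can be chosen to make $A$ dominate all of them. The notation $\tilde O$ also hides powers of $A$.

We may assume $b\ge d/\sqrt T$, since otherwise the bound exceeds $T\nu^*$. When proving the bound that involves $h$, we may likewise assume $h\ge1/T$. We then round $h$ down to a level, which changes it by a factor of at most two.

### 5.1 Regret Decomposition

For the analysis, let the algorithm run for all $T$ rounds. Draw $x_t^*$ from an optimal policy of (1) at context $c_t$. For any deterministic $T'\le T$,
$$\mathrm{Regret}(T)\le\nu^*(T-T')+\mathbb E\sum_{t\le T'}\big(r(c_t,x_t^*)-r_t\big)+T\,\mathbb P(\tau\le T').\tag{3}$$

Let $u(y)=\langle\theta^*,v(y)\rangle$ and $\tilde u(y)=\langle\tilde\theta,v(y)\rangle$. Within an epoch, put
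$$\rho_j=g_j^*/\tilde g_j\in[\kappa^{-2},\kappa^2]\quad(j\ge1),\qquad\rho_0=1.$$
The next lemma says that the frozen model misjudges differences of size $q_j$ by the factor $\rho_j$.

**Lemma 2.** *With probability $1-O(1/T)$, we have $\Theta^*\in\mathcal C_t$ for all $t$. On this event, in every round and for every $y\in\mathcal A$, $\rho\in[\kappa^{-2},\kappa^2]$ and $1\le i<j$,*
$$|u(y)-\rho\tilde u(y)|\lesssim\mathrm{wd}(y)+q(y)\,|\rho_{j(y)}-\rho|,\tag{4}$$
$$|\tilde u(y)|\lesssim q(y)+\mathrm{wd}(y),\qquad q(y)\le\kappa\big(|\tilde u(y)|+2\,\mathrm{wd}(y)\big),\tag{5}$$
$$q_i|\rho_i-\rho_j|\lesssim n_{ij}^{-1/2}.\tag{6}$$

The following deterministic lemma controls exploration. Let
$$Z_t=d\sqrt{I_t}+s_t\big(G(y_t)+\mathrm{wd}(y_t)\big).$$

**Lemma 3.** *The number of epochs is $\lesssim d$. Moreover,*
$$\sum_tI_t\lesssim1,\qquad\sum_tZ_t=\tilde O(d\sqrt T+\Gamma),\qquad s_tG(y_t)\le\kappa^2A.$$
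*For every $y$, the first inequality in each display below holds. The second holds for every $1\le i<j=j(y)$, with $p=q_i/q_j$:*
$$\mathrm{wd}(y)\le d\sqrt{I_t}+\frac{G(y)}A,\qquad n_{ij}^{-1/2}\le\sqrt{I_t}+p\,\mathrm{wd}(y)+\frac{pG(y)}A,\tag{7}$$
*and, provided $G(y)\le1$,*
$$\mathrm{wd}(y)\le d\sqrt{I_t}+d\sqrt{\frac{G(y)}\Gamma},\qquad n_{ij}^{-1/2}\le\sqrt{I_t}+p\,\mathrm{wd}(y)+\sqrt{\frac{pG(y)}\Gamma}.\tag{8}$$

Lemmas 2 and 3 are proved in Appendices B and C.

### 5.2 Regret via Lyapunov Drift Analysis

Define
$$F(y)=\lambda_t\big(\underline w_t(y)-\underline w_t(x_t)\big)=\tilde u(y)+G(y).$$
Then $|F(y)|\le\lambda_t$. Comparing $x_t$ with the null action gives the first relation below, and the definition of $\tilde w_t$ gives the second:
$$\lambda_t\underline w_t(x_t)\le\langle\tilde\theta,\phi(c_t,x_t)\rangle\le1,\qquad\lambda_t\tilde w_t=\lambda_t\underline w_t(x_t)+\tfrac{s_t}2F(y_t).\tag{9}$$
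By Lemma 3, $\lambda_t\tilde w_t\le\kappa^2A$. The queue therefore cannot grow while $\lambda_t>\kappa^2A/b$, so $Q_t\le\kappa^2A\sqrt T+1$. Summing over epochs,
$$\sum_{s\le t}\tilde w_s\le bt+\tilde O(d\sqrt T)\qquad\text{for all }t.\tag{10}$$

We separate rounds by the size of the price. For each $\lambda\in\{2^l/T:l\ge0\}$, let $\chi^\lambda$ be the piecewise linear function that equals 1 at $\lambda$ and vanishes outside $[\lambda/2,2\lambda]$. For $\lambda=1/T$, modify it to equal 1 on $[0,1/T]$. These functions sum to one on $[0,\infty)$, and only $\tilde O(1)$ of them are ever nonzero at $\lambda_t$.

A *group* is a pair $(E,\lambda)$, where $E$ is an epoch intersected with $[T']$. For a group, write
$$\chi_t=\chi^\lambda(\lambda_t),\qquad T_E=|E|,\qquad S_E=\sum_{t\in E}I_t,\qquad\Xi_E=\sum_{t\in E}\frac{(\tilde w_t-b)^2}{b\sqrt T}.$$
Since $(\tilde w_t-b)^2\le\tilde w_t+b$ and $b\ge d/\sqrt T$, inequality (10) gives $\sum_E\Xi_E=\tilde O(\sqrt T)$.

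Finally, let
$$D_t=\min\{F(x_t^*),\kappa^2\}+\lambda_t\underline w_t(x_t).$$
This is the priced cost of $x_t^*$, truncated so that it stays bounded when the price is high.

**Lemma 4.** *Every group satisfies*
$$\sum_{t\in E}\chi_t\lambda_t(b-\tilde w_t)\le\tfrac32\,\Xi_E.\tag{11}$$
*With probability $1-O(1/T)$, every group also satisfies*
$$\sum_{t\in E}\chi_t(D_t-\lambda_t\tilde w_t)\lesssim\Xi_E+\sqrt{T_E}.$$

*Proof.* Use the Lyapunov function $\Phi(x)=\int_0^{\max\{x,0\}}s\,\chi^\lambda(s)\,ds$, whose derivative is 3-Lipschitz. With $\eta=1/(b\sqrt T)$, and before any reset of the queue,
$$\Phi(\lambda_{t+1})=\Phi\big(\lambda_t+\eta(\tilde w_t-b)\big)\le\Phi(\lambda_t)+\eta\chi_t\lambda_t(\tilde w_t-b)+\tfrac32\eta^2(\tilde w_t-b)^2.$$
The function $\Phi$ is nonnegative and starts each epoch at zero. Summing gives (11).

Next, $0\le D_t\le\kappa^2+1$ and $D_t\le\lambda_t\underline w_t(x_t^*)$. On the ridge confidence event of Appendix E, the conditional mean of $D_t$ given the past is thus at most $\lambda_tb$. The weights $\chi_t$ are predictable. Apply the Azuma–Hoeffding inequality with a union bound over all time intervals and all $\lambda$, and add (11). ∎

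### 5.3 Regret Before Stopping

Call round $t$ *ordinary* if $F(x_t^*)\le\kappa^2$ and $\tilde u(x_t^*)\ge-2\kappa^4\lambda_t$. Let $G_t^*=G(x_t^*)$ in ordinary rounds and $G_t^*=0$ otherwise.

Each round of a group with $\chi_t>0$ contributes an *item* $(t,y_t)$ of weight $\chi_ts_t$. If the round is ordinary, it also contributes an item $(t,x_t^*)$ of weight $\chi_t$. For an item $a=(t,y)$, let $m_a$ be its weight, $q_a=q(y)$ and $\rho_a=\rho_{j(y)}$. The error of describing the whole group by one factor $\rho$ is
$$\mathrm{Cal}(\rho)=\sum_am_aq_a|\rho_a-\rho|.$$

**Lemma 5.** *On the event of Lemma 2, every group and every $\rho\in[\kappa^{-2},\kappa^2]$ satisfy*
$$\sum_{t\in E}\chi_t\Big[r(c_t,x_t^*)-r_t-\rho(D_t-\lambda_t\tilde w_t)+\frac{G_t^*}{2\kappa^2}\Big]\lesssim\mathrm{Cal}(\rho)+\sum_{t\in E}Z_t.$$

*Proof.* Write $x=x_t^*$. By linearity and (9),
$$r(c_t,x)-r_t=u(x)-\tfrac{s_t}2u(y_t),\qquad D_t-\lambda_t\tilde w_t=\min\{F(x),\kappa^2\}-\tfrac{s_t}2F(y_t).$$
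For the played action, (4) gives
$$s_t\big(\rho F(y_t)-u(y_t)\big)\lesssim Z_t+s_tq(y_t)|\rho_{j(y_t)}-\rho|.$$
For $x$ there are three cases.

1. If $F(x)>\kappa^2$, then $u(x)\le1\le\rho\kappa^2$.
2. If $F(x)\le\kappa^2$ and $\tilde u(x)<-2\kappa^4\lambda_t$, then $G(x)\le2|\tilde u(x)|$, and
$$\rho_{j(x)}\tilde u(x)\le-\kappa^2\lambda_t-\frac{|\tilde u(x)|}{2\kappa^2}\le\rho F(x)-\frac{G(x)}{4\kappa^2}.$$
Applying (4) with the factor $\rho_{j(x)}$ gives $u(x)-\rho F(x)+G(x)/(4\kappa^2)\lesssim\mathrm{wd}(x)$.
3. If the round is ordinary, (4) gives
$$u(x)-\rho F(x)+G(x)/\kappa^2\lesssim\mathrm{wd}(x)+q(x)|\rho_{j(x)}-\rho|.$$

In cases 2 and 3, (7) gives $\mathrm{wd}(x)\le Z_t+G(x)/A$. Since $A$ is large, the term $G(x)/A$ uses up at most half of the gap term on the left. Multiply by $\chi_t$ and sum. ∎

The central step is that one factor describes the whole group well. The factor is chosen in hindsight and is never needed by the algorithm. The proof is in Appendix D.

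**Lemma 6.** *On the event of Lemma 2, every group has a factor $\rho\in[\kappa^{-2},\kappa^2]$ such that*
$$\mathrm{Cal}(\rho)\lesssim\frac1A\sum_{t\in E}\chi_tG_t^*+\sum_{t\in E}Z_t+\min\{\mathcal E_1,\mathcal E_2\},$$
*where*
$$\mathcal E_1=\sqrt{\frac{T_ES_E}h}+\frac{T_E}{\sqrt{Th}},\qquad\mathcal E_2=\sqrt{T_ES_E}\,\Big(d\sqrt{\frac Ab}+\Big(\frac T\Gamma\Big)^{1/4}\Big)+\frac{T_E}{(\Gamma T)^{1/4}}+\Xi_E.$$

Insert Lemmas 4 and 6 into Lemma 5. The terms in $G_t^*$ cancel because $A$ is large. Now sum over groups. By Cauchy–Schwarz and Lemma 3, $\sum_E\sqrt{T_ES_E}\lesssim\sqrt T$ and $\sum_E\sqrt{T_E}\lesssim\sqrt{dT}$. Hence, with probability $1-O(1/T)$,
$$\sum_{t\le T'}\big(r(c_t,x_t^*)-r_t\big)\le\tilde O\Big(d\sqrt T+\Gamma+\min\Big\{\sqrt{T/h},\ d\sqrt{T/b}+T^{3/4}\Gamma^{-1/4}\Big\}\Big).\tag{12}$$

### 5.4 Regret After Stopping

**Lemma 7.** *There is a deterministic $U=\tilde O(d\sqrt T)$ such that, with probability $1-O(1/T)$, $\sum_{s\le t}W_s\le bt+U$ for all $t$.*

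*Proof.* Let $\phi_t$ and $\phi_t'$ be the features of the incumbent and the played blend. Then $s_t\phi(c_t,y_t)=\phi_t'-(1-s_t)\phi_t$. On the ridge confidence event, therefore,
$$w_t-\tilde w_t\le\min\Big\{1,\ 3R\sqrt d\,\big(\|\phi_t\|_{\Psi^{-1}}+\|\phi_t'\|_{\Psi^{-1}}\big)\Big\}.$$
These terms sum to $\tilde O(d\sqrt T)$, by Cauchy–Schwarz and the elliptical potential bound. All partial sums of $W_t-w_t$ are $\tilde O(\sqrt T)$ with probability $1-O(1/T)$. Combine both facts with (10). ∎

**Proving Theorem 1:** Take $T'=\max\{0,\lfloor T-U/b\rfloor\}$. Lemma 7 gives $\mathbb P(\tau\le T')=O(1/T)$, and $\nu^*(T-T')\le\nu^*U/b+1$. Substitute these bounds and (12) into (3). The failure events contribute $O(1)$. ∎

## 6 Proofs of Theorems 2 and 3

### 6.1 The Link Term

The hard instances set a rare large gain against a frequent small gain. The small gain can be observed only through the part of the link near zero, and we perturb the link there.

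**Lemma 8.** *Let $\kappa\ge20$, $b\le1/2$ and $T^{-1/(2\beta+1)}\le h\le1/2$. There are two three-dimensional instances with the same deterministic costs and with $\nu^*\le\max\{b,h\}$. Instance 0 has the Bradley–Terry link, and both links lie in $\mathcal L_\beta$. If $b\le h$ or $\mathrm{Regret}_0\le Th^2$, then*
$$\mathrm{Regret}_0+\mathrm{Regret}_1=\Omega\big(\sqrt{T/h}\big).$$

*Proof.* Let $\epsilon=c_1/\sqrt{Th^3}$ for a small absolute constant $c_1$. Then $\epsilon\le c_1h^{\beta-1}$.

*The instances.* Suppose first that $b\ge h/2$. Each of the three contexts below has one non-null action, with its own unit feature vector. The remaining probability goes to a context whose features are zero.

| Context | Probability | Cost | Reward in instance 0 | Reward in instance 1 |
|---|---|---|---|---|
| rare | $h/2$ | $1$ | $1/2$ | $1/2$ |
| small | $1/2$ | $h$ | $h(1+\epsilon)/2$ | $h(1-\epsilon)/2$ |
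| filler | $b-h/2$ | $1$ | $1$ | $1$ |

If $b<h/2$, use the construction for $b=h/2$ and multiply all costs by $2b/h$. This only changes the unit of cost.

Fix a smooth odd function $\varphi$ supported on $[-2,2]$, with $\varphi(z)=z$ on $[-1,1]$. Instance 0 has the logistic link $\sigma_0$. Instance 1 has the link $\sigma_1=\sigma_0\circ\psi$, where
$$\psi(z)=z+(a-1)\,h\,\varphi(z/h),\qquad a=\frac{1+\epsilon}{1-\epsilon}.$$

*Both links lie in $\mathcal L_\beta$.* For small $c_1$, we have $a\le5/4$, and $\psi$ maps $[-1,1]$ onto itself with slope in $[\frac12,2]$. So Assumption 2 holds. The difference $\sigma_1(z)-\sigma_0(az)$ vanishes for $|z|\le h$, and elsewhere its size is $O(\epsilon|z|)\le|z|^\beta$.

We also have $|\sigma_0-\frac12|\le2$ on the complex disc of radius $5/2$. By Cauchy's estimates, $\sigma_0(z)$ and $\sigma_0(az)$ are within $2|z|^\beta$ of their Taylor polynomials of degree less than $\beta$ on $[-1,1]$.

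*Regret.* Replace all rounds from $\tau$ onward by null duels, so that the total cost is at most $B$. Take the price $\lambda=\frac12+\frac\epsilon4$ in instance 0 and $\lambda=\frac12-\frac\epsilon4$ in instance 1. In each instance, the policy maximizing $r-\lambda w$ spends exactly $b$. It is therefore optimal, and
$$\mathrm{Regret}\ge\mathbb E\sum_{t\le T}\Big[\max_x\big(r(c_t,x)-\lambda w(c_t,x)\big)-(r_t-\lambda w_t)\Big].$$
Every summand is nonnegative.

Let $f_t,f_t'$ be the fractions of the non-null action in the two blends. Let $X\in[0,T]$ be the sum of $(f_t+f_t')/2$ over rounds with the small context. Keeping only the small rounds, or only the filler rounds, gives
$$\mathrm{Regret}_0\ge\frac{h\epsilon}4\Big(\frac T2-\mathbb E_0X\Big),\qquad\mathrm{Regret}_1\ge\frac{h\epsilon}4\,\mathbb E_1X,\qquad\mathrm{Regret}_0\ge\frac18\,\mathbb E_0\sum_{\rm filler}|f_t-f_t'|.$$

*Information.* Since $\psi(z)=az$ on $[-h,h]$, every duel in the small context has the same law in both instances. In the other contexts, a duel with reward difference $z$ has Kullback–Leibler divergence at most
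$$(\psi(z)-z)^2/8=O\big(\epsilon^2\min\{|z|,h\}^2\big).$$
Using $\min\{|z|,h\}^2\le h|z|$ and the chain rule, the divergence between the two histories is
$$O\Big(\epsilon^2h^3T+\epsilon^2\min\{h^2bT,\ h\cdot\mathrm{Regret}_0\}\Big)=O(c_1^2).$$
For small $c_1$, Pinsker's inequality bounds the total variation by $1/4$. Then $\mathbb E_0X-\mathbb E_1X\le T/4$. The two regrets sum to at least $h\epsilon T/16=c_1\sqrt{T/h}/16$. ∎

**Proving Theorem 2(ii):** Take $h=\max\{T^{-1/(2\beta+1)},\min\{b,T^{-1/5}\}\}$, so that $\sqrt{T/h}=\Theta(L_\beta)$. If $b\le h$, Lemma 8 applies. Otherwise $h\ge T^{-1/5}$, so $Th^2\ge\sqrt{T/h}$. In that case either $\mathrm{Regret}_0>Th^2$ or Lemma 8 applies. ∎

**Proving Theorem 3:** Apply Lemma 8 with $\beta=1$ and $h=\sqrt{\Gamma/T}$. ∎

### 6.2 The Cost Term

**Proving Theorem 2(i):** We place the standard hypercube construction in the costs. There is one context. The non-null actions are $v\in\{\pm1\}^{d-1}$, with features $(1,v)/\sqrt d$, reward $\nu$ and mean cost
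$$b+\epsilon\sum_l(1-\zeta_lv_l),\qquad\epsilon=\frac1{8\sqrt T}.$$
The signs $\zeta_l$ are independent and uniform, and the cost noise is standard Gaussian. Then $\nu^*=\nu$.

Let $(N,X)/\sqrt d$ be the sum, over rounds $t<\tau$, of the average feature vector of the two blends. The regret, averaged over $\zeta$, is $\nu(T-\mathbb EN)$. Optional stopping at $\min\{\tau,T\}$, together with $\mathbb E\max_t|W_t|=O(\sqrt{\log T})$, gives
$$b\,\mathbb EN+\epsilon\sum_l\mathbb E[N-\zeta_lX_l]\le bT+O(\sqrt{\log T}).$$
Flipping one sign changes the law of the history by a divergence of at most $4T\epsilon^2=1/16$. Since $|X_l|\le T$, Pinsker's inequality gives $\mathbb E[\zeta_lX_l]\le T/4$.

If $\mathbb EN\ge T/2$, it follows that $b(T-\mathbb EN)=\Omega(d\sqrt T)$. Otherwise the regret is at least $\nu T/2\ge\nu d\sqrt T/(2b)$. ∎

## 7 Conclusions

With divisible actions, $\sqrt T$ regret in PbLinCBwK does not require a known Bradley–Terry model, since an unknown analytic link with bounded slopes suffices. For rougher links, the budget creates an additional cost. We determined that cost up to logarithms in the range of Corollary 1.

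The analysis is limited to one resource and a link shared by all contexts. Its powers of $\kappa$ and $\log(dT)$ are large, and we have not tested the algorithm empirically. The exact dependence on $d$ remains open when $\beta<2$ and $T^{-1/(2\beta+1)}\ll b\ll1$.

# Appendix

## A Proof of Lemma 1

For $\beta=1$, take $P=0$ and use $g(q)\le\kappa q$.

For $\beta>1$, let $n=\lceil\beta\rceil-1\le k$. The polynomial $\bar\sigma-\frac12$ vanishes at zero and has linear coefficient at least $1/\kappa$. It is bounded on $[-1,1]$, so its coefficients are bounded in terms of $\beta$ and $\kappa$. Let $P$ be the degree-$n$ truncation of its inverse power series. Then
$$P\big(\bar\sigma(z)-\tfrac12\big)=z+O(|z|^{n+1}),\qquad\text{and so}\qquad P\big(\sigma(z)-\tfrac12\big)=z+O(|z|^\beta).$$
Substituting $z=g(q)\le\kappa q$ gives $|g(q)-P(q)|\le Cq^\beta$, with $C=C(\beta,\kappa)$. Hence $h\le1/\kappa$ is a smooth scale whenever $C^2Th^{2\beta+1}\le1$.

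For $\sigma\in\mathcal L_{\rm an}$, Cauchy's estimates give
$$\big|\sigma(z)-\tfrac12-\sigma'(0)z\big|\le2\kappa^3|z|^2\qquad\text{for }|z|\le1/(2\kappa).$$
Put $r_0=1/(4\kappa^4)$ and $r=r_0/(2\kappa)$. By Rouché's theorem, for each complex $|q|<r$, the equation $\sigma(z)=\frac12+q$ has exactly one solution in $|z|<r_0$, and it is simple. So $g$ extends holomorphically to $|q|<r$, with $|g|\le r_0$.

On $[0,r/4]$, the degree-$k$ Taylor polynomial of $g$ has error at most $2r_0(q/r)^{k+1}\le4\kappa q/T^2$. Thus $h=r/4=1/(32\kappa^5)$ is a smooth scale. ∎

## B Proof of Lemma 2

### B.1 Newton Steps with an Unknown Slope

Consider Newton steps with data $(z_t,\xi_t)$ on a compact convex domain containing $\vartheta^*$. Put $e_t=\langle\vartheta^*-\vartheta_t,z_t\rangle$. Suppose that, conditionally on everything before the duel:

- $z_t$ is determined, and $\xi_t$ lies in a subinterval of $[-1,1]$ of length one;
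- $\xi_t$ has mean $a_t(e_t+\delta_t)$, with $a_t\in[\kappa^{-2},\kappa^2]$.

Let $\eta=4\kappa^2$. Projection is nonexpansive, so
$$\|\vartheta_{t+1}-\vartheta^*\|_{M_{t+1}}^2\le\|\vartheta_t-\vartheta^*\|_{M_t}^2+e_t^2-2\eta\xi_te_t+\eta^2\|z_t\|_{M_{t+1}^{-1}}^2.$$
The conditional mean of $-2\eta\xi_te_t$ is at most
$$-\eta a_t(e_t^2-\delta_t^2)\le-4e_t^2+4\kappa^4\delta_t^2.$$
By Hoeffding's lemma and Ville's inequality, with probability $1-\delta$, the centered parts of these terms sum to at most $\sum_{s\le t}e_s^2+\eta^2\log(1/\delta)$ for all $t$. Telescoping gives, for all $t$,
$$2\sum_{s\le t}e_s^2\le\|\vartheta_1-\vartheta^*\|_{M_1}^2+\eta^2\log\frac{\det M_{t+1}}{\delta\det M_1}+4\kappa^4\sum_{s\le t}\delta_s^2.\tag{13}$$
We apply this to each estimate with $\delta=1/(TJ^2)$, taking $z_t=0$, $\xi_t=0$ and $\delta_t=0$ in rounds where it is not updated.

### B.2 Confidence Set

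In a direct experiment at level $j$, the mean of $\xi_t$ is
$$\sigma\big(\varsigma(y_t)s(y_t)u(y_t)\big)-\sigma(g_j^*)=a_t\langle\Theta^*,z_t\rangle,\qquad a_t\in[\kappa^{-1},\kappa].$$
Thus $\delta_t=\langle\hat\Theta,z_t\rangle$. By the choice of $s(y_t)$, this is zero for $j\ge1$, and it lies in $[0,\kappa/T]$ for $j=0$.

Since $\|z_t\|^2\le5$, the log-determinant ratio is $O((d+J)\log(dT))$. So (13) gives
$$\|\Theta^*\|_\Sigma^2\le1+\sum_s(e_s+\delta_s)^2\le R^2d$$
for large $C_1$. Together with the trivial bound $|\langle\Theta^*,z(y)\rangle|\le2$, this yields
$$|\langle\Theta^*,z(y)\rangle|\le2\,\mathrm{wd}(y)\qquad\text{for all }y.\tag{14}$$

Now consider a ratio experiment, and write $\alpha=\alpha_{ij}$. The reward difference in favor of the favored side is $\alpha(g_j^*+\langle\Theta^*,z(y_t)\rangle)$. So for some $a\in[\kappa^{-1},\kappa]$, the mean of $\xi_t$ is
$$\frac{a\,g_j^*}{q_j}\Big[q_j\Big(\frac{g_i^*}{g_j^*}-\alpha\Big)+\delta_t\Big],\qquad\delta_t=-\frac{\alpha q_j}{g_j^*}\langle\Theta^*,z(y_t)\rangle.$$
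By (14) and admissibility, $|\delta_t|\le2\kappa^3/\sqrt{n_{ij}}$. Hence $\sum_t\delta_t^2\le4\kappa^6(1+\log T)$ for each pair $(i,j)$.

Applying (13) with $\vartheta^*=g_i^*/g_j^*$ gives $\sum_\alpha(\alpha g_j^*-g_i^*)^2\le R^2$ for large $C_1$. Therefore $\Theta^*\in\mathcal C_t$ for all $t$.

### B.3 Consequences

Within an epoch, $\Sigma$ only increases and its determinant at most doubles. So $\Sigma$ is at most twice its starting value in the semidefinite order. It follows that (14) also holds with $\tilde\Theta$ in place of $\Theta^*$. Since $s(y)\ge1/(2\kappa^2)$, this gives (5).

With $j=j(y)$, inequality (4) follows from the identity
$$\varsigma(y)s(y)\big(u(y)-\rho\tilde u(y)\big)=\langle\Theta^*-\rho\tilde\Theta,z(y)\rangle+\tilde g_j(\rho_j-\rho).$$

For (6), put $f=g^*-\rho_j\tilde g$. Then $f_j=0$ and $f_i=\tilde g_i(\rho_i-\rho_j)$. Suppose $m$ ratio experiments for $(i,j)$ precede the epoch. Both $\Theta^*$ and $\tilde\Theta$ lie in the confidence set at the start of the epoch, so
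$$\sqrt m\,|f_i|=\Big(\sum_\alpha(\alpha f_j-f_i)^2\Big)^{1/2}\le(1+\kappa^2)R.$$
Throughout the epoch, $n_{ij}\le2(m+1)$. This proves (6) for $m\ge1$. For $m=0$ it follows from $|\rho_i-\rho_j|\le\kappa^2$. ∎

## C Proof of Lemma 3

By the elliptical potential bound, the scores of the direct experiments sum to at most $(2R^2/d)\log(\det\Sigma_{T+1}/\det\Sigma_1)\lesssim1$. The scores of the ratio experiments sum to at most $J^2(1+\log T)$. The determinant doubles $\lesssim d$ times and each counter doubles $O(\log T)$ times, which bounds the number of epochs.

We have $s_t\le1$ in a direct experiment and $s_t\le\kappa^2p$ in a ratio experiment. Admissibility therefore gives
$$s_tG(y_t)\le\kappa^2A\min\{1,\ d\sqrt{I_t}+\Gamma I_t\},\qquad s_t\,\mathrm{wd}(y_t)\le\kappa^2d\sqrt{I_t}.$$
The bound on $\sum_tZ_t$ follows by Cauchy–Schwarz.

For (7) and (8), each experiment is either admissible, with score at most $I_t$, or violates one of its conditions.

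- A violated direct condition gives $G(y)>A\,\mathrm{wd}(y)$. If $G(y)\le1$, it also gives $G(y)>\Gamma\,\mathrm{wd}(y)^2/d^2$.
- A violated ratio condition gives $p\,\mathrm{wd}(y)>n_{ij}^{-1/2}$ or $pG(y)>An_{ij}^{-1/2}$. In the second case, if $G(y)\le1$, it also gives $pG(y)>\Gamma/n_{ij}$. ∎

## D Proof of Lemma 6

### D.1 From Pairs of Items to One Factor

**Lemma 9.** *Consider finitely many items with weights $m_a\in(0,1]$, sizes $q_a\in(0,\Lambda]$ and real factors $\rho_a$. Let $H>0$ and $\epsilon_a,\iota_a,\Delta\ge0$. Suppose that, whenever $q_a\ge q_{a'}$,*
$$|\rho_a-\rho_{a'}|\le\frac{\epsilon_a}{q_a}+\frac{\iota_a}{\max\{q_{a'},H\}}+\frac\Delta{q_{a'}}.\tag{15}$$
*Put $n=\sum_am_a$, $\mu=\sum_am_aq_a$ and $\rho=\mu^{-1}\sum_am_aq_a\rho_a$. Then*
$$\sum_am_aq_a|\rho_a-\rho|\le2\sum_am_a\epsilon_a+2\sqrt{\frac{n\Lambda}H\sum_a\iota_a^2}+2n\Delta.$$

*Proof.* The left side is at most
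$$\frac2\mu\sum_{(a,a'):\,q_a\ge q_{a'}}m_am_{a'}q_aq_{a'}|\rho_a-\rho_{a'}|.$$
Insert (15) and extend the sum to all pairs. The first and third terms of (15) give the first and third terms of the claim. For the second, multiply the two bounds
$$\sum_am_aq_a\iota_a\le\sqrt{\Lambda\mu\sum_a\iota_a^2},\qquad\sum_{a'}\frac{m_{a'}q_{a'}}{\max\{q_{a'},H\}}\le\min\Big\{n,\frac\mu H\Big\}\le\sqrt{\frac{n\mu}H}.\qquad∎$$

### D.2 Setting Up the Items

Fix a group $(E,\lambda)$ and let $\Lambda=\min\{1,8\kappa^5\lambda\}$. Items with zero weight or zero size contribute nothing.

We have $|\tilde u(y_t)|\le\lambda_t+G(y_t)$ in every round, and $|\tilde u(x_t^*)|\le2\kappa^4\lambda_t$ in ordinary rounds. Also $\lambda_t\le2\lambda$. By (5), an item with $q_a>\Lambda$ therefore has $q_a\lesssim G(y_t)+\mathrm{wd}(y_t)$ if it is a played action, and $q_a\lesssim\mathrm{wd}(x_t^*)$ otherwise. By (7), for any $\rho\in[\kappa^{-2},\kappa^2]$, these items contribute $\lesssim\mathcal B$, where
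$$\mathcal B=\frac1A\sum_{t\in E}\chi_tG_t^*+\sum_{t\in E}Z_t.$$

Discard them. Let $\rho$ be the weighted mean of Lemma 9 over the remaining items, or $\rho=1$ if none remain. For $a=(t,y)$, set
$$\iota_a=\sqrt{I_t},\qquad\epsilon_a=\sqrt{I_t}+\mathrm{wd}(y)+G(y)/A.$$
With $N=\sum_{t\in E}\chi_t$, we have
$$\sum_am_a\epsilon_a\lesssim\mathcal B,\qquad\sum_a\iota_a^2\le2S_E,\qquad n\le2N\le2T_E.$$
By (6) and (7),
$$q_i|\rho_i-\rho_a|\lesssim\iota_a+\frac{q_i}{q_a}\epsilon_a\qquad\text{for all }q_i\le q_a.\tag{16}$$
In particular, (15) holds with $\lesssim$ whenever $q_{a'}\ge H$. The two bounds of Lemma 6 come from two ways of treating the items smaller than $H$.

### D.3 The Bound $\mathcal E_1$: Extrapolation

Take $H=h$ and $\Delta=1/\sqrt{Th}$. Suppose $q_{a'}<h$, and let $H'=\min\{h,q_a\}$, which is a level. If $H'<4k^2q_1$, then $q_{a'}\lesssim1/T\le\Delta$, and (15) holds with $\lesssim$. So assume $H'\ge4k^2q_1$.

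The true parameter satisfies (2) at $h$. The algorithm therefore selects a level at least $h$, and $\tilde g$ satisfies (2) at $h$ as well. Put $f_i=g_i^*-\rho_a\tilde g_i$. There is then a polynomial $P$ of degree at most $k$, with $P(0)=0$, such that
$$|f_i-P(q_i)|\lesssim q_i\Delta/h\qquad\text{for }q_i\le h.$$
By (16), at every level $q_i\le H'$,
$$|P(q_i)|\lesssim\iota_a+H'\epsilon_a/q_a+H'\Delta/h.$$

Consecutive levels in $[0,H']$ are at most $H'/(4k^2)$ apart. The polynomial bound of Appendix E thus controls $P'$ on $[0,H']$. Integrating from zero gives
$$|P(q_{a'})|/q_{a'}\lesssim\iota_a/H'+\epsilon_a/q_a+\Delta/h.$$
Since $f_i=\tilde g_i(\rho_i-\rho_a)$, the same bound holds for $|\rho_{a'}-\rho_a|$.

Finally, $\iota_a/H'\le\iota_a/h+\epsilon_a/q_a$ and $\Delta/h\le\Delta/q_{a'}$. So (15) holds with $\lesssim$, and Lemma 9 gives $\mathrm{Cal}(\rho)\lesssim\mathcal B+\mathcal E_1$.

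### D.4 The Bound $\mathcal E_2$: Calibration Paid for by the Budget

The idea is that spending at rate $b$ and price $\lambda$ requires frequent rounds with estimated reward differences of order at least $\lambda b$. These rounds can calibrate all smaller levels. Take
$$H=\min\Big\{\frac{\lambda b}{Ad^2},\ \Lambda\sqrt{\frac\Gamma T}\Big\},\qquad\Delta=\max_{q_i\le q_{i'}\le H}q_i|\rho_i-\rho_{i'}|\le\kappa^2H.$$

If $q_a\le H$, then (15) holds by the definition of $\Delta$. If $q_{a'}<H<q_a$, pass through the largest level not exceeding $H$, which is at least $H/2$, and use (16). Since $\Lambda/H\lesssim Ad^2/b+\sqrt{T/\Gamma}$, Lemma 9 reduces the claim to
$$N\Delta\lesssim\sum_{t\in E}Z_t+\Xi_E+\sqrt{T_ES_E/b}+T_E(\Gamma T)^{-1/4}.\tag{17}$$
For $\lambda=1/T$, this follows from $\Delta\le\kappa^2/T$. So assume $\lambda>1/T$. Then $\lambda/2\le\lambda_t\le2\lambda$ whenever $\chi_t>0$.

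Call a round with $\chi_t>0$ *anchored* if some action $y$ satisfies
$$|\tilde u(y)|\ge\max\{G(y),\ \lambda_tb/4\}.$$

*Every anchored round bounds $\Delta$.* For such a $y$, we have $G(y)\le1$ and $H\le8|\tilde u(y)|/(Ad^2)$. By (5) and (7),
$$|\tilde u(y)|\lesssim q(y)+d\sqrt{I_t}+|\tilde u(y)|/A.$$
Since $A$ is large, $|\tilde u(y)|\lesssim q(y)+d\sqrt{I_t}$.

If $q(y)\le d\sqrt{I_t}$, then $\Delta\le\kappa^2H\lesssim\sqrt{I_t}$. Otherwise $G(y)\lesssim q(y)$ and, again because $A$ is large, $H\le q(y)/d^2$. For a level $q_i\le H$, the ratio $p=q_i/q(y)$ then satisfies $pd\le\sqrt p\le1$ and $pG(y)\lesssim H$. So (6) and (8) give
$$q_i|\rho_i-\rho_{j(y)}|\lesssim\sqrt{I_t}+\sqrt{H/\Gamma}.$$
Use the triangle inequality and $H\le\sqrt{\Gamma/T}$. In both cases,
$$\Delta\lesssim\sqrt{I_t}+(\Gamma T)^{-1/4}.\tag{18}$$

*Counting anchored rounds.* Consider a round with $\chi_t>0$ that is not anchored. The null action always has $G\le|\tilde u|$, so it must have $|\tilde u|<\lambda_tb/4$. By (9), $\lambda_t\underline w_t(x_t)<\lambda_tb/4$. The action $y_t$ is not an anchor either, so $F(y_t)\le2G(y_t)+\lambda_tb/4$. Using (9) again,
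$$\lambda_t\tilde w_t\le\lambda_tb/2+Z_t.$$
In an anchored round, $\lambda_t\tilde w_t\le2\lambda$. Let $N_{\rm anc}$ be the number of anchored rounds. Then (11) gives
$$\frac{\lambda bN}4\le2\lambda N_{\rm anc}+\sum_{t\in E}Z_t+\frac32\Xi_E.$$

If $N_{\rm anc}\le bN/16$, then $N\Delta\le\kappa^2\lambda bN\lesssim\sum_{t\in E}Z_t+\Xi_E$. Otherwise some anchored round has $I_t\le16S_E/(bN)$, and (18) gives (17). This proves Lemma 6. ∎

**The two cases of Section 4.3:** If the link is known and $\mathcal K$ fixes $g=g^*$, then every $\rho_j$ equals 1, so $\mathrm{Cal}(1)=0$. If $B=T$, then $\tilde w_t\le b$ and the price stays at zero. Only the groups with $\lambda=1/T$ occur, and their retained items have size at most $8\kappa^5/T$. These items contribute $\lesssim1$ in total. In both cases the minimum in (12) can be dropped.

## E Supporting Lemmas

**Ridge confidence** (Abbasi-Yadkori et al., 2011, Theorem 2). Under Assumption 1, with probability at least $1-1/T$, at all times
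$$\|\hat\omega-\omega^*\|_\Psi\le1+\sqrt{2\log T+d\log(1+2Td)}.$$
The right side is at most $R\sqrt d$. On this event, for every context and action, $0\le w-\underline w_t\le2R\sqrt d\,\|\phi\|_{\Psi^{-1}}$.

**Elliptical potential** (Abbasi-Yadkori et al., 2011; Hazan et al., 2007). Suppose $M_1\succ0$ and $M_{t+1}\succeq M_t+z_tz_t^\top$. With $\Lambda_T=\log(\det M_{T+1}/\det M_1)$,
$$\sum_{t\le T}\min\{1,\|z_t\|_{M_t^{-1}}^2\}\le2\Lambda_T,\qquad\sum_{t\le T}\|z_t\|_{M_{t+1}^{-1}}^2\le\Lambda_T.$$

**Polynomials bounded on a grid** (the argument is that of Ehlich and Zeller, 1964). Markov's inequality states that a polynomial of degree at most $k$ satisfies $\|P'\|_\infty\le2k^2\|P\|_\infty/H$ on $[0,H]$. Suppose $|P|\le M$ on a subset of $[0,H]$ that comes within $H/(4k^2)$ of every point. Then $\|P\|_\infty\le M+\|P\|_\infty/2$, and so
$$\|P'\|_\infty\le4k^2M/H.$$
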